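# Density-Constrained Graph Clustering Is $O(\log n)$-Approximable with Any Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-constrained clustering asks for a partition of a graph into clusters of density at least $\alpha$ that cuts as few edges as possible. We show that for every fixed $\varepsilon>0$ one can find, in polynomial time, clusters of density at least $\alpha-\varepsilon$ that cut only $O(\log n)$ times the optimum number of edges. Some slack is necessary unless $\mathcal P=\mathcal{NP}$, and the Small-Set Expansion Hypothesis excludes a constant ratio. The guarantee extends from density to every testable intracluster measure that does not reward isolated vertices. Both algorithms come from one theorem on partitioning a graph into parts with prescribed capacities and subgraph densities. This theorem also improves the ratio for nonuniform graph partitioning with $(1+\varepsilon)$-violated sizes from $O(\varepsilon^{-1}\log n)$ to $O(\log n)$.

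## 1 Introduction

A good graph clustering has dense clusters and few edges between them. Görke, Schumm and Wagner [5] keep these two demands apart: they require a guaranteed density inside the clusters and optimize the sparsity between them. They prove $\mathcal{NP}$-hardness when the objective is the number of intercluster edges, and then turn to greedy heuristics, which they evaluate in [6]. This leaves open whether an efficient algorithm can combine a density guarantee with a provably good cut. To our knowledge, an approximation algorithm was known only for density $1$. That case is Cluster Deletion, for which the ratio $2$ of Veldt et al. [16] is optimal under the Unique Games Conjecture [3].

Below density $1$ the problem changes its character, since it then contains balanced partitioning (Sect. 2.2). For parts of equal size, Andreev and Räcke [1] showed that the sizes must be relaxed, and Feldmann and Foschini [4] obtained ratio $O(\log n)$ with sizes relaxed by a factor $1+\varepsilon$. Parts of very different sizes proved more difficult. Krauthgamer et al. [9] and Makarychev and Makarychev [12] exceed the sizes by constant factors. Only recently did Olver, Räcke and Schmid [13] reach violation $1+\varepsilon$, with ratio $O(\varepsilon^{-1}\log n)$, by combining decomposition trees with linear programming. In density-constrained clustering the sizes not only differ but also depend on the solution, because the admissible size of a cluster is determined by the edges it contains.

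We give a logarithmic approximation with arbitrarily small slack for all three problems proved hard in [5]. The main case is the one in which every single cluster must be dense. It follows from a general partitioning theorem, which also covers a wide class of other intracluster measures and removes the factor $1/\varepsilon$ from the ratio of [13]. We build on Räcke's trees [14], on rounded item types as in [8,4], and on rounding basic solutions as in [10]. The central step is the choice of a single threshold size. Above it, $O(\log n)$ bits describe enough of an optimal solution. Below it, a linear program can be rounded, and the clusters near and above the threshold have room for all rounding errors.

**Notation and Preliminaries.** We follow the notation of [5]. The graph $G=(V,E)$ is simple and has $n$ vertices and $m$ edges. For $A\subseteq V$, we write $n_A$ for its size, $m_A$ for the number of edges inside it, $x_A$ for the number of edges leaving it, and $v_A$ for its degree sum. A *clustering* $\mathcal C$ is a partition of $V$, and $\mathsf{nxe}(\mathcal C)$ is its number of intercluster edges. As in [5], clusters need not be connected. To *shatter* a cluster is to replace it by singletons. For a graph $H$, let $|H|$ be its number of vertices and $\hom(H,A)$ the number of homomorphisms from $H$ to $G[A]$. We write $\|\cdot\|$ for the maximum norm and $y^+=\max\{y,0\}$.

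## 2 Quality Guarantees for Clusterings

The *density* of a cluster is $\mathsf{id}(C)=m_C/\binom{n_C}{2}$, and singletons have density $1$. The minimum and the average of these values are $\mathsf{mid}(\mathcal C)$ and $\mathsf{aid}(\mathcal C)$. The global density is $\mathsf{gid}(\mathcal C)=\sum_C m_C/\sum_C\binom{n_C}{2}$, read as $1$ if all clusters are singletons. The measures $\mathsf{aid}$ and $\mathsf{gid}$ impose only one constraint and are much easier to handle (Proposition 13), so we concentrate on constraints for each cluster.

A bounded graph parameter $f$ is *testable* if $f(A_j)$ converges for every sequence of graphs $A_j$ whose sizes tend to infinity and whose homomorphism densities all converge. This is equivalent to $f$ being estimable from a random sample of constantly many vertices [2]. We call a testable $f$ a *cohesion measure* if adding an isolated vertex never increases it. Examples are edge density, triangle density, and the density of the sparsest bisection.

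### 2.1 Problem Statement

*Problem* (Density-Constrained Clustering [5], for $\mathsf{mid}$ and $\mathsf{nxe}$). Given $G$ and $\alpha\in(0,1]$, minimize $\mathsf{nxe}(\mathcal C)$ subject to $\mathsf{mid}(\mathcal C)\ge\alpha$. We denote the optimum by $\mathrm{OPT}_\alpha$.

**Theorem 1.** *For every fixed $\varepsilon\in(0,1)$ there is a polynomial-time algorithm that, given $G$ and $\alpha$, returns a clustering with*
$$\mathsf{mid}(\mathcal C)\ge\alpha-\varepsilon\qquad\text{and}\qquad \mathsf{nxe}(\mathcal C)\le O\big((1+\alpha/\varepsilon)\log n\big)\cdot\mathrm{OPT}_\alpha .$$
*The hidden constant is absolute.*

**Theorem 2.** *Fix a cohesion measure $f$, a threshold $\alpha$ and $\varepsilon>0$. There is a polynomial-time algorithm that returns a clustering whose non-singleton clusters all satisfy $f\ge\alpha-\varepsilon$. It cuts at most $O_{f,\varepsilon}(\log n)$ times as many edges as any clustering whose non-singleton clusters all satisfy $f\ge\alpha$.*

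Both theorems rest on the following problem. Fix a finite set $\mathcal H$ of connected graphs, each with at least two vertices, and put
$$t_s(A)=\big(\hom(H,A)/s^{|H|}\big)_{H\in\mathcal H}.$$
Here we allow edge weights of at least $1$. They affect only $\mathsf{nxe}$, which becomes the total weight of the intercluster edges.

*Problem* (Prescribed-Density Partitioning). We are given $G$ and $k$ *bins*. Bin $i$ has a capacity $s_i\in\{1,\dots,n\}$ and a target $\tau_i\in\mathbb Q^{\mathcal H}$, and $\sum_i s_i\ge n$. An *assignment* $\mathcal C=(C_1,\dots,C_k)$ partitions $V$ into possibly empty sets. Let
$$\mathrm{cost}_\varepsilon(\mathcal C)=\mathsf{nxe}(\mathcal C)+\sum_{i:\,C_i\ne\emptyset}s_i^2\,\big(\|t_{s_i}(C_i)-\tau_i\|-\varepsilon\big)^+ .$$
We call the summands *penalties*. The goal is to minimize $\mathrm{cost}_0$ subject to $n_{C_i}\le s_i$ for all $i$. We denote the optimum by $\mathrm{OPT}$.

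**Theorem 3.** *For fixed $\mathcal H$ and $\varepsilon>0$, one can compute in polynomial time an assignment with $n_{C_i}\le(1+\varepsilon)s_i$ for all $i$ and $\mathrm{cost}_\varepsilon(\mathcal C)\le O(\log n)\cdot\mathrm{OPT}$. The hidden constant depends on $\mathcal H$ only.*

For $\mathcal H=\emptyset$ there are no penalties, and the weights can be scaled freely. This is the problem studied in [9,12,13].

**Corollary 4.** *For every fixed $\varepsilon>0$, nonuniform graph partitioning has a polynomial-time $O(\log n)$-approximation that exceeds each capacity by a factor of at most $1+\varepsilon$. The ratio does not depend on $\varepsilon$.*

### 2.2 Complexity

A subgraph of density above $\alpha$ has spare room for unrelated vertices, so it acts as a bin. We use this to reduce from the following problem.

*Problem* (Balanced Partitioning). We are given a multigraph $J$ with $\mu$ edges and positive integer vertex weights, written in unary, of total $\nu$. For a given divisor $k$ of $\nu$, partition $J$ into $k$ parts of weight $\nu/k$ while cutting as few edges as possible.

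**Lemma 5.** *For each rational $\alpha\in(0,1)$ there are a constant $K$ and a polynomial-time map from instances of Balanced Partitioning to graphs $G$ with the following properties.*

1. *$\mathrm{OPT}_\alpha$ is at most the optimum for $J$.*
2. *Let $0\le\varepsilon\le\alpha/4$. Every clustering of $G$ with $\mathsf{mid}\ge\alpha-\varepsilon$ and $\mathsf{nxe}\le\mu$ yields a partition of $J$ into at most $k$ parts of weight at most $(1+K\varepsilon)\nu/k$ that cuts at most $\mathsf{nxe}$ edges.*

*Proof.* Constants in this proof depend on $\alpha$. Choose an integer $\lambda\ge10$ with $\alpha(1+1/\lambda)^2<1$. Let $R$ be a large constant multiple of $\nu+\mu$, and put $u=R\nu/k$ and $g=\lambda u$.

A vertex of $J$ of weight $y$ becomes a *center* with $yR-1$ pendant leaves. For each edge of $J$, we join a so far unused leaf of one endpoint to the other endpoint. Finally, we add $k$ disjoint *hosts*. Each has $g$ vertices and $\lceil\alpha\binom{g+u}{2}\rceil$ edges and contains $K_{\mu+1,\,g-\mu-1}$. Such graphs exist for large $R$.

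Given a balanced partition, we put each part, its leaves and one host into a cluster. This proves the first claim.

In a clustering as in the second claim, no host is split and at most $\mu$ leaves are separated from their centers. Consider a cluster $C$ with centers of total weight $y\ge1$, with $j$ hosts, and with $r$ vertices outside the hosts. Then $r\ge yR-\mu$, and these $r$ vertices span at most $r+\mu\le2r$ edges. Hence
$$\mathsf{id}(C)\le\alpha\,\frac{j(g+u)^2}{(jg+r)^2}+O(1/R).$$
For $j=0$ and for $j\ge2$ this is less than $3\alpha/4$. Thus $j=1$, and at most $k$ clusters contain centers.

Now $\mathsf{id}(C)\ge\alpha-\varepsilon$ gives $g+r\le(g+u)(1+\varepsilon/\alpha+O(1/R))$. For large $R$ it follows that
$$y\le\frac{r+\mu}{R}\le\Big(1+\frac{(\lambda+1)\varepsilon}{\alpha}\Big)\frac{\nu}{k}+\frac12 .$$
Since $y-\nu/k$ is an integer, $K=2(\lambda+1)/\alpha$ suffices. The edges of $J$ correspond to edge-disjoint paths between centers, so each cut edge of $J$ accounts for a distinct intercluster edge. □

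**Corollary 6.** *Fix a rational $\alpha\in(0,1)$ and assume $\mathcal P\neq\mathcal{NP}$. Without slack, no polynomial-time algorithm has a finite ratio. Under the Small-Set Expansion Hypothesis, none has a constant ratio for sufficiently small fixed $\varepsilon>0$.*

*Proof.* It is $\mathcal{NP}$-hard to decide whether a balanced partition without cut edges exists [1]. With Lemma 5 this gives the first statement.

Under the hypothesis, the following cases are $\mathcal{NP}$-hard to distinguish for every constant $\rho$ [15, Cor. 3.6]: a weighted graph has a bisection of cost at most $X$, or every cut with more than a tenth of the vertex weight on each side costs more than $\rho X$. Here $X$ and $\rho X$ are constant fractions of the total edge weight. The weights can therefore be rounded to polynomially bounded integers, with a few isolated vertices restoring exact balance. Apply Lemma 5 with $k=2$ and $K\varepsilon\le1/2$. □

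## 3 Generic Cutting and Packing

This section proves Theorem 3. Algorithm 1 cuts a tree that represents $G$ and packs the resulting vertex sets into the bins. Its steps are defined in the following subsections.

```
Algorithm 1: Generic Cutting and Packing
Input : graph G, bins with capacities and targets
Output: assignment of V to the bins
for each tree T (Lemma 7), power of two p ≤ 2n and precut (Lemma 9) do
    for each guess (Sect. 3.3) do
        plan the large bins by dynamic programming
        solve the linear program for blocks, branches and small bins
        if both are feasible then round (Lemma 11) and pack (Lemma 12)
return the assignment of least cost_ε
```

Let $d=|\mathcal H|$, and let $h\ge2$ bound the number of vertices of the graphs in $\mathcal H$. We use a constant $\delta\le1/(4(d+1)3^h)$ such that $1/\delta$ is an integer. Its value is fixed at the end of the proof. Constants in $O(\cdot)$ depend only on $\mathcal H$, and those in $O_\delta(\cdot)$ also on $\delta$. Let $\mathcal C^*$ be an optimal assignment.

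### 3.1 Fragments, Types and Plans

**Lemma 7** (Räcke [14]). *In polynomial time one can compute a probability distribution on polynomially many trees, each with leaf set $V$ and nonnegative edge costs $c$, with the following property. For every $A\subseteq V$, the minimum cost of separating $A$ from $V\setminus A$ is at least the weight of this cut of $G$ in every tree, and at most $O(\log n)$ times that weight in expectation.*

We speak of the *nodes* of a tree $T$ and reserve the word *vertex* for elements of $V$. The *fragments* of $F\subseteq E(T)$ are the nonempty vertex sets of the components of $T-F$. Each edge of $F$ borders two components. By Lemma 7, every assignment $\mathcal C$ whose sets are unions of fragments therefore satisfies
$$\mathsf{nxe}(\mathcal C)\le c(F),\qquad\text{and moreover}\qquad\sum_{Q\text{ fragment}}x_Q\le2c(F).\tag{1}$$

Conversely, take in each tree the union of cheapest cuts that isolate the sets of $\mathcal C^*$. For some tree $T$ this gives a set $F^*$ whose fragments refine $\mathcal C^*$, with
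$$c(F^*)\le O(\log n)\cdot\mathrm{OPT}.\tag{2}$$
We fix this tree for the analysis.

**Types.** A dynamic program on $T$ cannot count the subgraphs of $G$ inside a fragment, so we replace these counts by sums of vertex weights. The *grid* consists of the integers $\lfloor(1+\delta)^j\rfloor$ for $j\ge0$, up to the first one that is at least $n$.

For a grid value $q$, let $G_q$ be the subgraph induced by the vertices of degree at most $3q$ in $G$. Fix a root in each $H\in\mathcal H$. Let $w_q(v)_H$ be $q^{-|H|}$ times the number of homomorphisms $H\to G_q$ that send the root to $v$, and put $w_q(Q)=\sum_{v\in Q}w_q(v)$. As $H$ is connected,
$$0\le w_q(v)_H\le3^h/q.\tag{3}$$

A *type* is a pair $(q,a)$ of a grid value $q$, called its *load*, and a vector $a\in[0,3^h]^{\mathcal H}$ of multiples of $\delta$. There are $L=O_\delta(\log n)$ types. The type of a fragment $Q$ consists of the least grid value $q\ge n_Q$ and the vector $w_q(Q)$, rounded down. Note that $q\le(1+\delta)n_Q$.

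More loosely, a possibly empty set $Q$ *fits* $(q,a)$ if $n_Q\le(1+\delta)q$ and $\|w_q(Q)-a\|\le2\delta$. For a multiset $\Pi$ of types, let
$$t_s(\Pi)_H=\sum_{(q,a)\in\Pi}a_H\,(q/s)^{|H|}.$$
The next lemma says that types predict subgraph densities, up to an error that cut edges pay for. Its proof is in App. B.

**Lemma 8.** *There is a constant $\gamma$, depending only on $\mathcal H$, such that the following holds. Let $\Pi$ have total load at most $2s$. Let $C$, with $n_C\le3s$, be a disjoint union of one fitting set for each member of $\Pi$ and of further sets with at most $\delta s$ vertices each. If $X$ is the sum of $x_Q$ over all these sets $Q$, then*
$$\|t_s(C)-t_s(\Pi)\|\le\gamma\delta+\gamma X/s^2 .$$

**Plans.** A *plan* for bin $i$ is either *closed*, at price $0$, or *open*. An open plan consists of a multiset $\Pi_i$ of types, called *slots*, and an integer amount $z_i\ge0$ of *sand*. The total load of $\Pi_i$ plus $z_i$ must be at most $(1+\delta)s_i$. The *price* of the plan is
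$$s_i^2\,\big(\|t_{s_i}(\Pi_i)-\tau_i\|-\gamma\delta\big)^+ .$$

Enumerating the number of fragments of each type, as in [4], would now take time $n^{\Theta(L)}$. The rest of the section avoids this enumeration.

### 3.2 The Threshold

Given $p\ge1$, a *signature* is a multiset of at most $\delta^{-3}$ types with loads in $(\delta^3p,2p]$. The number of signatures is bounded by a constant $S=O_\delta(1)$ that does not depend on $p$. Put
$$N=(L+1+S)/\delta^2=O_\delta(\log n).$$
We may assume $n>N$, since otherwise $n$ is bounded and exhaustive search suffices.

Let $M(y)$ be the total capacity of the bins that are nonempty in $\mathcal C^*$ and have capacity greater than $y$. Let $p\in\{1,2,4,\dots\}$ be minimal with $M(p)\le Np$. Then $p\le2n$ and
$$M(p)\le Np,\qquad M(p/2)>Np/2.\tag{4}$$
For $p=1$, the second inequality holds because $M(1/2)\ge n$.

We call bin $i$ *small* if $s_i\le\delta^2p$ and *large* otherwise. A large bin is *huge* if $s_i>p/2$. The first inequality in (4) limits what we have to guess. The second provides room in the huge bins for rounding errors.

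**Precuts.** Put $b=\delta^5p$. For $F_0\subseteq E(T)$, we call a component of $T-F_0$ a *star* if it has more than $p$ vertices and a *block* if it has between $1$ and $p$. A *precut* is a set $F_0$ together with a nonempty connected subtree of each star, called its *spine*, such that

- the stars contain at most $Np$ vertices in total, and
- deleting the nodes of the spine from a star leaves components with at most $b$ vertices each.

Each of these components, together with the edge that attaches it to the spine, is a *branch*. There are at most $N$ stars.

**Lemma 9.** *Given $T$ and $p$, one can list precuts in polynomial time such that one of them has $c(F_0)\le2c(F^*)$ and no edge of $F^*$ in any spine.*

*Proof.* Compute a cheapest set $F_1$ that leaves at most $Np$ vertices in fragments of size greater than $p$. A bottom-up dynamic program does this. It records the size of the current fragment and the number of vertices in completed fragments of size greater than $p$. By (4), $F^*$ is a candidate, so $c(F_1)\le c(F^*)$.

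Root each component $P$ of $T-F_1$ that has more than $p$ vertices, and process its nodes bottom-up. Mark a node if its subtree contains more than $b$ vertices outside the subtrees of previously marked nodes. This marks at least one and at most $n_P/b$ nodes. Deleting them leaves components with at most $b$ vertices each. Then also mark all lowest common ancestors of marked nodes, which at most doubles their number.

A *link* is the path from a marked node to its nearest marked proper ancestor. Since the marks are closed under lowest common ancestors, the links are edge-disjoint, and every path between two marked nodes is a union of links. Altogether there are at most $2N/\delta^5=O_\delta(\log n)$ links.

For every subset of the links, we form $F_0$ by adding to $F_1$ a cheapest edge of each chosen link. Every resulting component of $P$ contains a marked node. Its marked nodes and the unchosen links between them form a connected subtree. Taking these subtrees as the spines of the stars gives a precut.

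If the chosen links are exactly those that meet $F^*$, the spines avoid $F^*$. The added edges then cost at most $c(F^*)$, because the links are edge-disjoint. □

From now on we cut further edges only in blocks and branches. The vertices of a star that stay connected to its spine form its *hub*, which may be empty. Every other fragment lies in a single block or branch.

### 3.3 A Linear Program

Blocks, branches and small bins are our *agents*. Each agent chooses an *option*.

An option of a small bin is a plan without sand, and its cost is the price of the plan. An option of a block or branch is a set of its edges, at cost given by $c$, together with one label for each resulting fragment $Q$ other than a hub:

| Label | Allowed if | Intended for |
|---|---|---|
| *reserved* | $n_Q>\delta^3p$ | a slot of a large bin |
| *sand* | $n_Q\le\delta^3p$ | the sand of a large bin |
| *pooled* | $n_Q\le\delta^2p$ | a slot of a small bin |

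Branches are too small to contain reserved fragments. The types of the reserved fragments of a block form a signature.

Each option has a *balance* in $\mathbb R^{L+1}$, with one coordinate for each type and one for sand. A pooled fragment of type $(q,a)$ adds $q$ to coordinate $(q,a)$, and a slot of this type in a small bin subtracts $q$. A sand fragment adds its size to the sand coordinate, whose unit vector we denote by $e$.

**Guesses.** A *guess* specifies

- for each star $P$, either a type of load in $(\delta^3p,2n_P]$ for its hub, or that the hub is *discarded*;
- for each signature $\sigma$, the number $n_\sigma\le n$ of blocks with this signature;
- the total amount $z\le n$ of sand.

A star $P$ has $O_\delta(1+\log(n_P/p))\le2^{O_\delta(n_P/p)}$ choices. Hence there are at most $2^{O_\delta(N)}(n+1)^{S+1}$ guesses, which is polynomial.

**Large Bins.** A guess determines the multiset $\mathcal R$ of the types of all undiscarded hubs and all reserved fragments of blocks. We compute plans for the large bins of minimum total price, subject to three conditions: their slots together form $\mathcal R$, their sand amounts sum to $z$, and the open huge bins have total capacity at least $Np/2$.

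The multiset $\mathcal R$ has only polynomially many submultisets, because the hubs contribute at most $N$ members and the blocks use $O_\delta(1)$ distinct types. A dynamic program over the bins therefore finds these plans. It records the slots, the sand and the huge capacity used so far.

**Agents.** We choose a probability distribution over the options of each agent. We minimize the expected total cost subject to the following constraints.

(a) The expected total balance is within $\ell_1$-distance $2\delta^2Np$ of $ze$.

(b) For each $\sigma$, the expected number of blocks with signature $\sigma$ is $n_\sigma$.

(c) A discarded hub has expected size at most $\delta^2p$. A hub with guessed type $(q,a)$ has expected size at most $q$, and its expected weight $w_q$ lies in $a+[0,\delta]^{\mathcal H}$.

The size and the weight of a hub are sums of contributions from its spine and its branches, so this is a linear program. An optimal solution with polynomial support can be found in polynomial time (App. A). The *value* of a guess is the sum of $c(F_0)$, the prices of the large bins, and the optimum of the linear program. It is infinite if either part is infeasible.

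**Lemma 10.** *Some guess has value $O(\log n)\cdot\mathrm{OPT}$.*

*Proof.* Take the precut provided by Lemma 9 and let $F^\circ=F_0\cup F^*$. This set avoids the spines and costs at most $3c(F^*)$, and its fragments refine $\mathcal C^*$.

Label a fragment pooled if $\mathcal C^*$ puts it in a small bin. Otherwise label it reserved or sand, according to its size. For a reserved hub we guess its true type. All other hubs have at most $\delta^2p$ vertices, and we discard them.

Open exactly the bins that are nonempty in $\mathcal C^*$. The slots of a bin are the types of its pooled or reserved fragments, and $z_i$ is the total size of its sand fragments. In both cases hubs are included. These are valid plans. We guess $z=\sum_iz_i$ and the true numbers $n_\sigma$.

The conditions on the large bins hold by construction and by (4). Constraints (b) and (c) hold as well. The total balance differs from $ze$ only because the discarded hubs belong to no agent. They account for at most $N(1+\delta)\delta^2p$, which proves (a).

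A sand fragment in bin $i$ has at most $\delta^3p<\delta s_i$ vertices, so Lemma 8 applies to every open bin. Together with (1), it bounds the total price by $\mathrm{OPT}+2\gamma c(F^\circ)$. The value is thus at most $\mathrm{OPT}+3(1+2\gamma)c(F^*)$, and (2) completes the proof. □

### 3.4 Rounding and Packing

Call an agent *undecided* if its distribution uses more than one option. We repeatedly use the following standard fact about basic solutions.

$(*)$ *Given $r$ linear functions of the distributions of some agents, we can in polynomial time modify these distributions, within their supports, so that the $r$ values are preserved, the expected cost does not increase, and at most $r$ of these agents are undecided.*

Indeed, with $j$ agents there are $j+r$ equations. A basic optimal solution has at most $j+r$ positive entries, and every agent needs at least one.

**Lemma 11.** *Given a solution of the linear program, one can choose one option per agent in polynomial time, at no greater total cost, such that*

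1. *the total balance is within $\ell_1$-distance $\Delta:=8\delta^2Np$ of $ze$;*
2. *exactly $n_\sigma$ blocks have signature $\sigma$, for every $\sigma$;*
3. *every discarded hub has at most $2\delta^2p$ vertices, and every other hub fits its guessed type.*

*Proof.* We round the three kinds of agents separately.

*Small bins.* Apply $(*)$, preserving their total balance, and close the at most $L+1$ undecided bins. The balance changes by at most $(L+1)\cdot2\delta^2p\le\delta^2Np$.

*Blocks.* Apply $(*)$, preserving their total balance and the signature counts. At most $L+1+S=\delta^2N$ blocks remain undecided. Their distributions give a fractional solution of a transportation problem that assigns blocks to signatures. The demands are integers, and assigning a block to $\sigma$ costs as much as the cheapest option of signature $\sigma$ in its support. An integral solution of no greater cost establishes the second claim. The balance of an option of a block has $\ell_1$-norm at most $2p$, so the total balance changes by at most $4\delta^2Np$.

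*Branches.* Apply $(*)$, preserving their total balance, the expected size of every hub, and the expected weight $w_q$ of every undiscarded hub. At most $L+1+(d+1)N\le(d+2)N$ branches remain undecided, and only these are changed from now on. The balance therefore changes by at most $(d+2)N\cdot4b\le\delta^2Np$. Together with (a) and the two previous bounds, this proves the first claim.

For each star, apply $(*)$ again to its undecided branches, this time preserving only the at most $d+1$ quantities of its own hub. At most $d+1$ of its branches remain undecided. Give each of them the cheapest option in its support.

The size of the hub changes by at most $(d+1)b\le\delta^4p$. If the hub has guessed type $(q,a)$, then $q>\delta^3p$, so this change is at most $\delta q$. By (3), its weight changes by at most $(d+1)b\,3^h/q\le\delta$ in each coordinate. The third claim now follows from (c). □

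Let $F$ consist of $F_0$ and the edges of the chosen options.

**Lemma 12.** *Consider a guess of finite value $B$. In polynomial time, the fragments of $F$ can be assigned to the bins such that $n_{C_i}\le(1+39\delta)s_i$ for all $i$, and $\mathrm{cost}_\varepsilon(\mathcal C)\le(1+2\gamma)B$ whenever $\varepsilon\ge(2\gamma+3^h)\delta$.*

*Proof.* We pack in four steps.

1. Put the reserved fragments and the undiscarded hubs into the slots of the large bins. By Lemma 11, every such slot receives exactly one fitting set.
2. Put as many pooled fragments as possible into slots of their own type in small bins, one per slot. The unplaced pooled fragments have at most $\Delta$ vertices, and the empty slots have total load at most $\Delta$. Close every small bin $i$ whose empty slots have load greater than $\delta s_i$, and remove its contents. This removes at most $2\Delta/\delta$ vertices.
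3. Go through the open large bins. Give bin $i$ sand fragments until it has at least $z_i$ sand vertices or the sand runs out. The bin receives at most $z_i+\delta s_i$ sand vertices, and at most $\Delta$ remain at the end.
4. The unplaced fragments, including the discarded hubs, have at most $2\delta^2p$ vertices each. Their total size is at most
$$2\Delta+2\Delta/\delta+2\delta^2Np\le17\delta Np.$$
Go through the open huge bins, and give bin $i$ such fragments until it has received at least $34\delta s_i$ further vertices or none remain. These bins have total capacity at least $Np/2$, so every fragment is placed. As $2\delta^2p\le\delta s_i$, bin $i$ receives at most $35\delta s_i$ vertices in this step.

Thus $n_{C_i}\le(1+\delta)^2s_i+36\delta s_i\le(1+39\delta)s_i\le3s_i$.

Every nonempty bin $i$ is open. It consists of fitting sets for its filled slots and of fragments with at most $\delta s_i$ vertices each. Its empty slots have load at most $\delta s_i$, so they contribute at most $3^h\delta$ to each coordinate of $t_{s_i}(\Pi_i)$. Let $X_i$ be the sum of $x_Q$ over its fragments. Lemma 8, applied to the filled slots, gives
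$$\|t_{s_i}(C_i)-\tau_i\|\le\|t_{s_i}(\Pi_i)-\tau_i\|+3^h\delta+\gamma\delta+\gamma X_i/s_i^2 .$$
The penalty of bin $i$ is therefore at most its price plus $\gamma X_i$. By (1), $\mathrm{cost}_\varepsilon(\mathcal C)$ is at most $(1+2\gamma)c(F)$ plus the total price. By Lemma 11, $c(F)$ and the total price sum to at most $B$. □

*Proof (of Theorem 3).* Choose $\delta$ with $\max\{39,\,2\gamma+3^h\}\cdot\delta\le\varepsilon$. Algorithm 1 examines polynomially many guesses and spends polynomial time on each. By Lemma 12, every assignment it produces respects the relaxed capacities. By Lemmas 10 and 12, one of them has $\mathrm{cost}_\varepsilon\le O(\log n)\cdot\mathrm{OPT}$, with a constant that does not depend on $\delta$. □

## 4 From Bins to Intracluster Measures

To obtain a clustering, we offer bins for all admissible kinds of clusters and afterwards shatter the clusters that miss their target. The penalties pay for the shattering.

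*Proof (of Theorem 1).* Let $\mathcal H=\{K_2\}$, so that $t_s(C)=2m_C/s^2$. For every $s\in\{1,\dots,n\}$ and every integer $j$ with $\alpha\binom s2\le j\le\binom s2$, create $n$ bins with capacity $s$ and target $2j/s^2$. An optimal clustering is an assignment without penalties, so $\mathrm{OPT}\le\mathrm{OPT}_\alpha$. Apply Theorem 3 with slack $\eta=\varepsilon/10$.

Suppose a resulting cluster $C$, in a bin with parameters $s$ and $j$, has $\mathsf{id}(C)<\alpha-\varepsilon$. Then $n_C\ge2$ and hence $s\ge2$, which gives $n_C(n_C-1)\le(1+4\eta)s(s-1)$. Consequently,
$$2j-2m_C\ge s(s-1)\big(\alpha-(\alpha-\varepsilon)(1+4\eta)\big)\ge6\eta\,s(s-1)\ge3\eta s^2 .$$
So $C$ incurs a penalty of at least $2\eta s^2=\varepsilon s^2/5$, while shattering it cuts only $m_C\le\alpha s^2$ further edges. After shattering all such clusters, the number of intercluster edges is at most $1+5\alpha/\varepsilon$ times $\mathrm{cost}_\eta$ of the assignment. □

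*Proof (of Theorem 2).* Call a graph *admissible* if it is a singleton or satisfies $f\ge\alpha$. For $h\ge2$, let $\mathcal H$ consist of all connected graphs with $2$ to $h$ vertices. The *density vector* of a graph on $s$ vertices is its vector $t_s$.

There are $h$ and $\beta>0$ with the following property: if two graphs have at least $h$ vertices and density vectors within distance $2\beta$, then their $f$-values differ by at most $\varepsilon$. Otherwise, take counterexample pairs with $h=1/\beta\to\infty$, pass to a subsequence on which all homomorphism densities converge, and interleave the two sequences. Densities of disconnected graphs are products of densities of connected ones, so this contradicts testability. We may assume $\beta<h^{-h}$.

Cover $[0,1]^{\mathcal H}$ by finitely many cubes of side $\beta$. A cube is *good* if it contains the density vector of an admissible graph with at least $h$ vertices. The good cubes and the admissible graphs with fewer than $h$ vertices form a finite table, which is part of the algorithm. For each $s\le n$, create $n$ bins of capacity $s$ for each of the following targets:

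- if $s<h$, every density vector of an admissible graph on $s$ vertices;
- if $s\ge h$, every $\tau\in[0,1]^{\mathcal H}$ in a good cube for which all $s^{|H|}\tau_H$ are integers.

These are polynomially many bins, and every clustering into admissible graphs is an assignment without penalties. Apply Theorem 3 with slack $\eta=\beta/(2h)$. Shatter every cluster with $\|t_s(C)-\tau\|>2\eta$. Such a cluster has at most $2s^2$ edges and a penalty of at least $\eta s^2$, so we lose only a factor $O(1/\eta)$.

Let $C$ be any other non-singleton cluster. Pad it with isolated vertices to a graph $A$ on $\max\{s,n_C\}$ vertices. Then $f(G[C])\ge f(A)$.

If $s\ge h$, the density vector of $A$ is within $2\eta+h\eta\le\beta$ of $\tau$. It is thus within $2\beta$ of that of an admissible graph with at least $h$ vertices, and $f(A)\ge\alpha-\varepsilon$.

If $s<h$, then $A$ has exactly $s$ vertices. As $2\eta s^h<1$, it has the same homomorphism counts from all graphs on at most $h$ vertices as some admissible graph on $s$ vertices. These counts determine a graph on at most $h$ vertices up to isomorphism [11], so $f(A)\ge\alpha$. □

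The other two density measures of [5] need only Lemma 7. The proof is in App. C.

**Proposition 13.** *Fix $\varepsilon\in(0,1)$. For either of the constraints $\mathsf{gid}\ge\alpha$ and $\mathsf{aid}\ge\alpha$, one can find in polynomial time a clustering that satisfies it with $\alpha-\varepsilon$ in place of $\alpha$ and has at most $O(\varepsilon^{-1}\log n)$ times the optimum number of intercluster edges.*

## 5 Concluding Remarks

An arbitrarily small fixed slack in the density takes the number of intercluster edges from inapproximable to approximable within $O(\log n)$. The algorithm works for every cohesion measure, and by Lemma 5 any better ratio for $\mathsf{mid}$ would carry over to nearly balanced partitioning.

The exponent of the running time grows rapidly with $1/\varepsilon$, so the algorithm does not replace the heuristics of [5,6] in practice. Theorem 1 gives a relative slack for every fixed $\alpha$, but it does not give one in polynomial time when $\alpha$ tends to zero with $n$. That case remains open, as does the approximability with slack of the other intercluster measures of [5].

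## A Remarks on the Linear Program

The program of Sect. 3.3 depends on an option only through its cost, its balance, the indicator vector of its signature, and its contribution to the size and weight of a hub. These form a rational vector of polynomial encoding length. We first show that any linear function of this vector can be minimized over the options of one agent in polynomial time.

**Blocks and Branches.** Process the subtree bottom-up, adding one child at a time. For the unfinished fragment $Q$ at the current node, the state records a grid value $q$, the size $n_Q$ and the vector $w_q(Q)$. It also records the signature of the reserved fragments completed so far. There are polynomially many states, since each $q^{|H|}w_q(Q)_H$ is an integer between $0$ and $n^h$.

If the edge to a child is kept, the two values of $q$ must agree, and the sizes and weights add up. If the edge is cut, the child's fragment is complete. Unless it is empty, we check that its value $q$ is the least grid value not below its size, and we try all allowed labels. In both cases the two signatures are joined.

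The last fragment is completed in the same way, unless it stays attached to a spine. In that case it contributes to the hub, and if the hub has a guessed type, $q$ must be the load of that type.

**Small Bins.** Add slots one at a time, recording their total load and the integers $\delta^{-1}\sum_{(q,a)}a_Hq^{|H|}$ for $H\in\mathcal H$. These numbers are polynomially bounded and determine the price. The balance is additive over the slots. The closed plan is checked separately.

We now use the equivalence of optimization and separation for rational polytopes [7, Ch. 6]. It gives a polynomial-time separation oracle for the convex hull of the option vectors of each agent. We can therefore optimize over the product of these polytopes subject to (a)–(c), where auxiliary variables express the $\ell_1$-norm in (a). Also by [7, Ch. 6], each agent's part of the solution can be written in polynomial time as a convex combination of polynomially many vertices of its polytope. The dynamic programs supply the corresponding options.

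## B Proof of Lemma 8 (Types Predict Densities)

*Proof (of Lemma 8).* Fix $H\in\mathcal H$ and let $\ell=|H|\ge2$.

First let $Q$ fit $(q,a)\in\Pi$, so that $n_Q\le2q$. Both $\hom(H,Q)$ and $q^\ell w_q(Q)_H$ count all homomorphisms whose image lies in $Q\cap V(G_q)$. We bound what each of them counts in addition.

The first also counts homomorphisms into $Q$ that use a vertex of degree greater than $3q$. Such a vertex has more than $q$ edges leaving $Q$, so $Q$ contains at most $x_Q/q$ of them. This gives at most $\ell\,(x_Q/q)(2q)^{\ell-1}$ additional homomorphisms.

The second also counts homomorphisms into $G_q$ whose root lies in $Q$ and whose image leaves $Q$. As $H$ is connected, some edge of $H$ is mapped to an edge leaving $Q$. The other vertices of $H$ can then be placed one by one, each next to an earlier one, with at most $3q$ choices each. This gives at most $2|E(H)|\,x_Q(3q)^{\ell-2}$ additional homomorphisms.

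Since $Q$ fits $(q,a)$ and $q\le2s$, we obtain
$$|\hom(H,Q)-a_Hq^\ell|\le2\delta q^\ell+O(x_Qs^{\ell-2}).$$
The loads sum to at most $2s$, so these errors sum to $O(\delta s^\ell+Xs^{\ell-2})$.

The further sets have at most $\delta s$ vertices each and at most $3s$ in total. At most $3s(\delta s)^{\ell-1}\le3\delta s^\ell$ homomorphisms have their image inside one of them.

Every remaining homomorphism into $C$ meets two sets of the union. By connectivity, it maps some edge of $H$ to an edge between two of these sets. There are at most $2|E(H)|\,X(3s)^{\ell-2}$ such homomorphisms.

Adding the three bounds and dividing by $s^\ell$ proves the lemma. □

## C Proof of Proposition 13 (Global and Average Density)

*Proof (of Proposition 13).* For $\mathsf{gid}$, an optimal clustering satisfies $\sum_C\binom{n_C}{2}\le m/\alpha$, and so does every refinement of it. In each tree of Lemma 7, a dynamic program finds a cheapest edge set whose fragments satisfy this inequality. It records the size of the current fragment and the sum over the completed ones. Let $X$ be the least number of intercluster edges among the resulting clusterings. As in (1) and (2), $X$ is at most $O(\log n)$ times the optimum. If $X\le\varepsilon m$, this clustering has $\mathsf{gid}\ge(1-\varepsilon)\alpha$. Otherwise we return the singletons, which cut $m<X/\varepsilon$ edges.

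For $\mathsf{aid}$, let $r=\lceil2/\varepsilon\rceil$. If an optimal clustering has more than $r+1$ clusters, keep the $r$ densest and merge the others. In either case we obtain a clustering $\mathcal D$ with at most $r+1$ clusters, no more intercluster edges than the optimum, and $\mathsf{aid}(\mathcal D)\ge\alpha-\varepsilon/2$.

Guess the size and the degree sum of each cluster of $\mathcal D$. In each tree, a dynamic program with $n^{O(r)}$ states colors the nodes so that the vertex color classes have exactly these sizes and degree sums, and the edges between different colors have minimum cost. For some tree, the resulting clustering cuts at most $O(\log n)\cdot\mathsf{nxe}(\mathcal D)$ edges.

Shatter every class $C$ with $x_C>\varepsilon m_C$. This increases $\mathsf{nxe}$ by a factor of at most $1+2/\varepsilon$. If $C$ is not shattered and corresponds to $D\in\mathcal D$, then
$$2m_C=v_D-x_C\ge2m_D-\varepsilon m_C,$$
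and hence $\mathsf{id}(C)\ge\mathsf{id}(D)-\varepsilon/2$. Counting one singleton for each shattered class already gives an average density of at least $\alpha-\varepsilon$, and the other singletons cannot lower it. Among all guesses and trees, we return the cheapest result that meets this bound. □
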